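# Strong regularity and the Fischer-Burmeister SDC and SOC complementarity functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the nonnegative orthant, strong regularity of a solution guarantees quadratic convergence of the Fischer-Burmeister (FB) Newton method. We show that it does not on any semidefinite cone (SDC) of order at least two or any second order cone (SOC) of dimension at least three. There the FB Newton equation can be unsolvable at points arbitrarily close to a strongly regular solution. The FB merit function can also have a false local minimizer for an affine problem whose solution is unique and Lipschitz in the right-hand side. We then construct, on every symmetric cone, a strongly semismooth complementarity function that has a continuously differentiable squared norm and equals the FB function in dimension one. For maps with locally Lipschitz derivative, its Newton method converges quadratically near every strongly regular solution. With a line search it converges globally for all affine problems of the above kind. The analysis also yields an exact test for strong regularity over the SDC in terms of the eigenvalues of a matrix product.

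## 1. Introduction

Let $V$ be a Euclidean Jordan algebra with product $\circ$, unit $e$, rank $\nu$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $K$. The main examples are the following and their direct products:

- the space $\mathcal S^p$ of real symmetric matrices, with $X\circ Y=(XY+YX)/2$, for which $K$ is the SDC;
- the space $\mathcal L^n=\mathbb R\times\mathbb R^{n-1}$, with $x\circ y=(x^Ty,\ x_1\bar y+y_1\bar x)$, for which $K$ is the SOC.

We write $z_+$ for the projection of $z$ onto $K$, and $z_-:=(-z)_+$. The complementarity set is
$$\Gamma=\Gamma(V):=\{(x,y):K\ni x\perp y\in K\}=\{(z_+,z_-):z\in V\}.$$

We use the following facts from [8]. Put $L(x)y:=x\circ y$ and $Q(x):=2L(x)^2-L(x^2)$. A Jordan frame $c_1,\dots,c_\nu$ gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$. If $x=\sum x_ic_i$, then $L(x)$ and $Q(x)$ act on $V_{ij}$ as the scalars $(x_i+x_j)/2$ and $x_ix_j$. If $(x,y)\in\Gamma$, then $x$ and $y$ share a frame and $x\circ y=0$. For $w\in\operatorname{int}K$, the operator $g=Q(w)$ is self-adjoint and $gK=K$, so $(x,y)\mapsto(gx,g^{-1}y)$ preserves $\Gamma$. Finally, $\exp L(u)=Q(\exp(u/2))$.

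Let $F:V\to V$ be continuously differentiable. The complementarity problem asks for $x$ with $(x,F(x))\in\Gamma$. A solution $\bar x$ is *strongly regular* [20] if the normal map
$$\mathcal N(z):=F(z_+)-z_-$$
is a bi-Lipschitz homeomorphism between neighborhoods of $\bar z:=\bar x-F(\bar x)$ and $0$. We call a linear operator $M$ *regular* if $0$ is a strongly regular solution for $F=M$. By homogeneity, this means that for every $q$ the problem with $F(x)=Mx+q$ has exactly one solution, which is Lipschitz in $q$. On the orthant the regular operators are the P-matrices.

The FB function
$$\Phi_{\rm FB}(x,y):=x+y-\sqrt{x^2+y^2}$$
turns the problem into the equation $H_{\rm FB}(x):=\Phi_{\rm FB}(x,F(x))=0$. On the orthant, the theory of Newton's method for this equation rests on three facts [5, 7, 10]:

1. $\Phi_{\rm FB}$ is strongly semismooth and $\|\Phi_{\rm FB}\|^2$ is continuously differentiable.
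2. The Newton matrices are uniformly nonsingular near every strongly regular solution.
3. If the Jacobians of $F$ are P-matrices, every stationary point of $\|H_{\rm FB}\|^2$ is a solution.

Sun and Sun [23] completed the first fact for the SDC and the SOC by proving strong semismoothness. The second is known for Karush-Kuhn-Tucker systems of nonlinear semidefinite programs at local minimizers [1]; see [9, 22] for related results on projection-based equations. For general $F$, the min-function $x-(x-y)_+$ gives local quadratic convergence under strong regularity [18], but its squared norm is not differentiable.

Strong regularity itself is also less well understood than on the orthant. Pang, Sun and Sun [18] reduced it to the Lipschitz invertibility of a directional derivative. Its equivalence with the Aubin property [16], combined with [6], gives a dual test by coderivatives. Several substitutes for the P-matrix property have been studied [4, 11, 13], and unique solvability over a single SOC is characterized in [25].

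The purpose of this paper is to decide whether the second and third facts extend to the SDC and the SOC. In Section 2 we show that a solution $\bar X\in\mathcal S^p$ is strongly regular exactly when $D=0$ is the only solution of
$$\bar X\circ F'(\bar X)D+F(\bar X)\circ D=0,\qquad \operatorname{spec}\big(D\,(F'(\bar X)D)\big)\subset(-\infty,0].$$
In Section 3 we use this test to show, by nonmonotone examples, that both facts fail on $\mathcal S^p$ for $p\ge2$ and on $\mathcal L^n$ for $n\ge3$. In Section 4 we construct a different extension of the scalar FB function. It has all three properties on every symmetric cone, with regular operators in place of P-matrices.

## 2. A Spectral Test for Strong Regularity

For $(\bar x,\bar y)\in\Gamma$, let $T(\bar x,\bar y)$ be the set of limits of $(\omega_k-\omega_k')/t_k$, where $t_k>0$ and $\omega_k,\omega_k'\in\Gamma$ both tend to $(\bar x,\bar y)$. This is a closed cone, and
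$$T(\bar x,\bar y)\subset T(0,0)=\operatorname{cl}(\Gamma-\Gamma)=:\mathcal P(V).$$
Our first lemma is a case of Kummer's criterion [15].

**Lemma 2.1.** *A solution $\bar x$ is strongly regular if and only if no $d\neq0$ satisfies $(d,F'(\bar x)d)\in T(\bar x,F(\bar x))$. In particular, $M$ is regular if and only if $(d,Md)\notin\mathcal P(V)$ for all $d\ne0$. A solution $\bar x$ is strongly regular whenever $F'(\bar x)$ is regular.*

*Proof.* The map $z\mapsto(z_+,z_-)$ is a bi-Lipschitz parametrization of $\Gamma$. Hence $\mathcal N$ has no lower Lipschitz bound near $\bar z$ exactly when some nonzero $(a,b)\in T(\bar x,F(\bar x))$ satisfies $F'(\bar x)a=b$. If $\mathcal N$ has such a bound, it is open near $\bar z$ by invariance of domain. □

Given $(\bar x,\bar y)\in\Gamma$, let $V_0:=\ker L(\bar x+\bar y)$. In a common frame, $V_0$ is the subalgebra $\bigoplus_{i,j\in\beta}V_{ij}$, where $\beta=\{i:\bar x_i=\bar y_i=0\}$. We denote by $a^0$ the orthogonal projection of $a$ onto $V_0$.

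**Lemma 2.2.** *If $\bar x\circ b+\bar y\circ a=0$ and $(a^0,b^0)\in\mathcal P(V_0)$, then $(a,b)\in T(\bar x,\bar y)$.*

*Proof.* The operators $L(\bar x)$ and $L(\bar y)$ commute, and their sum is invertible on $V_0^\perp$. Let $u\in V_0^\perp$ solve $(\bar x+\bar y)\circ u=(a-a^0)-(b-b^0)$. The first hypothesis then gives
$$a=u\circ\bar x+a^0,\qquad b=-u\circ\bar y+b^0.$$
Since $T(\bar x,\bar y)$ is closed, we may assume that $(a^0,b^0)=(x'-x'',y'-y'')$ with $(x',y'),(x'',y'')\in\Gamma(V_0)$. Put $g_t:=\exp(tL(u))$. For $t>0$ the points
$$\omega_t:=\big(g_t(\bar x+tx'),\ g_t^{-1}(\bar y+ty')\big),\qquad \omega_t':=(\bar x+tx'',\ \bar y+ty'')$$
lie in $\Gamma$, and $(\omega_t-\omega_t')/t\to(a,b)$ as $t\downarrow0$. □

The main result of this section determines $T$ for the SDC.

**Theorem 2.3.** *For every $(\bar X,\bar Y)\in\Gamma(\mathcal S^p)$,*
$$T(\bar X,\bar Y)=\{(A,B):\ \bar X\circ B+\bar Y\circ A=0,\ \ \operatorname{spec}(AB)\subset(-\infty,0]\}.\tag{1}$$

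*Proof.* First, let $(X,Y),(X',Y')\in\Gamma$. Then $X\circ(Y-Y')+Y'\circ(X-X')=0$ and
$$(X-X')(Y-Y')=-(XY'+X'Y).$$
Each of $XY'$ and $X'Y$ is a product of two positive semidefinite matrices, so it has nonnegative spectrum. Their product is zero in either order, because $Y'X'=YX=0$. They therefore commute, and their sum has nonnegative spectrum. Passing to limits proves "$\subset$" in (1).

Second, we prove by induction on $p$ that
$$\operatorname{spec}(AB)\subset(-\infty,0]\ \Longrightarrow\ (A,B)\in\mathcal P(\mathcal S^p).\tag{2}$$
This is clear for $p\le1$. For $p\ge2$, there are nonzero vectors $v,w$ with $Bv\in\mathbb Rw$ and $Aw\in\mathbb Rv$, chosen as follows.

- If $A$ is invertible, take a real eigenvector $v$ of $AB$ and put $w=A^{-1}v$.
- If $B$ is invertible, exchange the roles of $A$ and $B$.
- If both are singular, take $v\in\ker B$ and $w\in\ker A$.

Both sides of (2) are invariant under $(A,B)\mapsto(GAG^T,G^{-T}BG^{-1})$, which replaces $(v,w)$ by $(Gv,G^{-T}w)$.

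If $v^Tw\ne0$, we may thus assume $v=w=e_1$. Then $A$ and $B$ are block diagonal with blocks of orders $1$ and $p-1$, and the induction hypothesis applies to each block.

If $v^Tw=0$, we may assume $v=e_1$ and $w=e_p$, so that
$$A=\begin{bmatrix}*&*&a\\ *&A_0&0\\ a&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0&b\\0&B_0&*\\ b&*&*\end{bmatrix}.$$
The product $AB$ is block upper triangular with diagonal blocks $ab$, $A_0B_0$ and $ab$. Hence $ab\le0$, and $(A_0,B_0)\in\mathcal P(\mathcal S^{p-2})$ by induction. As $\mathcal P(\mathcal S^p)$ is closed, we may perturb $a$ and $b$ and assume $ab<0$. Put $X^*=|a|e_1e_1^T$ and $Y^*=|b|e_pe_p^T$. Then $X^*B+AY^*=0$, and so $X^*\circ B+Y^*\circ A=0$. Lemma 2.2 gives $(A,B)\in T(X^*,Y^*)\subset\mathcal P(\mathcal S^p)$. This proves (2).

Finally, let $(A,B)$ belong to the right side of (1). Choose an orthonormal basis, with index blocks $\alpha,\beta,\gamma$, in which $\bar X=\operatorname{diag}(X_\alpha,0,0)$ and $\bar Y=\operatorname{diag}(0,0,Y_\gamma)$ with $X_\alpha,Y_\gamma\succ0$. The linear equation forces $B_{\alpha\alpha}$, $B_{\alpha\beta}$, $A_{\beta\gamma}$ and $A_{\gamma\gamma}$ to vanish. So $AB$ is block upper triangular with middle block $A_{\beta\beta}B_{\beta\beta}$. Now apply (2) to this block, and then Lemma 2.2. □

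**Corollary 2.4.** *A solution $\bar X\in\mathcal S^p$ is strongly regular if and only if $D=0$ is the only symmetric matrix for which, with $E=F'(\bar X)D$,*
$$\bar X\circ E+F(\bar X)\circ D=0\quad\text{and}\quad\operatorname{spec}(DE)\subset(-\infty,0].$$
*In particular, $M$ is regular if and only if, for every $D\ne0$, the matrix $D\,M(D)$ has an eigenvalue outside $(-\infty,0]$.*

On diagonal matrices, the last condition is the sign nonreversal property of P-matrices. Unlike the P-property of [11], it also tests those $D$ that do not commute with $M(D)$.

For $a\in\mathcal L^n$, put $\det a:=a_1^2-\|\bar a\|^2$. We identify $\mathcal L^3$ with $\mathcal S^2$ through $a\mapsto\begin{bmatrix}a_1+a_2&a_3\\a_3&a_1-a_2\end{bmatrix}$.

**Corollary 2.5.** *For $n\ge3$,*
$$\mathcal P(\mathcal L^n)=\{(a,b):\ \det a\det b\ge0,\ \ a^Tb+\sqrt{\det a\det b}\le0\}.$$

*Proof.* For $n=3$ this is Theorem 2.3, since $\operatorname{tr}(AB)=2a^Tb$. For $n>3$, any two elements of $\mathcal L^n$ lie in a subalgebra isomorphic to $\mathcal L^3$. So do the four components of any two points of $\Gamma$, because each complementary pair shares a frame. Both inclusions therefore reduce to $n=3$. □

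## 3. Failure of the FB Function

Our examples use the operators $X\mapsto RXR^T$, whose unique solvability is studied in [12].

**Lemma 3.1.** *If $R+R^T\succ0$, then $M(X)=RXR^T$ is regular on $\mathcal S^p$. If $p=2$ and $\det R=1$, then $M\oplus I$ is regular on $\mathcal L^n=\mathcal L^3\oplus\mathbb R^{n-3}$.*

*Proof.* Suppose that $X\ne0$ and $\operatorname{spec}(XRXR^T)\subset(-\infty,0]$. Write $X=UDU^T$ with $D$ invertible and $U^TU=I$, and put $R_0=U^TRU$. The nonzero eigenvalues of $XRXR^T$ are those of the invertible matrix $DR_0DR_0^T$. Hence $XRXR^Tv=-s^2v$ for some real $v\neq0$ and $s>0$. With $w=XR^Tv/s$ we have $XRw=-sv$, so
$$s\,w^TRw=(Rw)^TXR^Tv=-s\,v^TRv.$$
This contradicts $R+R^T\succ0$, and Corollary 2.4 applies.

In the second case $M\oplus I$ preserves $\det$. By Corollary 2.5, we must show that $a^T(M\oplus I)a+|\det a|>0$ for $a=(a',a'')\ne0$. This is clear if $a'=0$. Otherwise the expression is at least $a'^TMa'+|\det a'|$, which is positive by the first part. □

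**Theorem 3.2.** *Let $V=\mathcal S^p$ with $p\ge2$, or $V=\mathcal L^n$ with $n\ge3$.*

(a) *There are a quadratic map $F$ and a strongly regular solution $\bar x$ such that every neighborhood of $\bar x$ contains a point $x$ near which $H_{\rm FB}$ is analytic and at which the equation $H_{\rm FB}'(x)d=-H_{\rm FB}(x)$ has no solution.*

(b) *There are a regular operator $M$ and $q\in V$ such that, for $F(x)=Mx+q$, the function $\|H_{\rm FB}\|^2$ has a strict local minimizer that is not a solution.*

*Proof.* Write $H=H_{\rm FB}$ and $\psi=\frac12\|H\|^2$. Let $F$ be affine with linear part $M$, put $y=F(x)$, and suppose that $z=\sqrt{x^2+y^2}\in\operatorname{int}K$. For a direction $d$, put
$$f=Md,\qquad \dot z=L(z)^{-1}(x\circ d+y\circ f),\qquad s=L(z)^{-1}(z-x-y).$$
Differentiating $z^2=x^2+y^2$ twice gives
$$H'(x)d=d+f-\dot z,\qquad \psi''(x)[d,d]=\|d+f-\dot z\|^2+\langle s,\ d^2+f^2-\dot z^2\rangle.\tag{3}$$

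*Step 1: a family on $\mathcal S^2$.* Write $X=(x_1,x_2,x_3)$, where $x_1,x_2$ are the diagonal entries and $x_3$ is the off-diagonal entry. Let $\Sigma=\operatorname{diag}(1,-1)$. For numbers with $|c_1-c_2|<2c$, define
$$R=\begin{bmatrix}c&c_2\\-c_1&c\end{bmatrix},\qquad M(X)=\frac{RXR^T}{\det R},\qquad \tau(X)=\Sigma M(X)\Sigma.$$
The operator $M$ is regular by Lemma 3.1. The matrix $N=\Sigma R$ satisfies $N^2=(\det R)I$. So $\tau$ is an involution, and $\tau(X)=\pm X$ if and only if $NX=\pm XN^T$. The eigenspaces of $\tau$ for $1$ and $-1$ are therefore
$$\Lambda=\{X:c_1x_1-c_2x_2=2cx_3\}\qquad\text{and}\qquad\mathbb RD_-,\quad D_-=(-c_2,c_1,c).$$

Fix $P\in\mathcal S^2$ and let $F(X)=\Sigma P\Sigma+M(X-P)$. If $P\in\Lambda$, then $F=M$. Since $\Phi_{\rm FB}$ is symmetric in its arguments and commutes with conjugation by $\Sigma$,
$$H(P+\tau D)=\Sigma H(P+D)\Sigma.\tag{4}$$
On $P+\Lambda$ we have $F(X)=\Sigma X\Sigma$, and hence
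$$H(X)=-\operatorname{diag}(w_1,w_2),\qquad w_i=z_i-2x_i,\qquad z_i=\sqrt{2(x_i^2+x_3^2)}.$$
With $u_i=z_i-x_i$, the derivatives in a direction $D=(d_1,d_2,d_3)$ are
$$w_i'=\frac{2(x_3d_3-u_id_i)}{z_i},\qquad w_i''=\frac{4(x_id_3-x_3d_i)^2}{z_i^3}.\tag{5}$$
At a point of $P+\Lambda$ and in the direction $D_-$, the matrix $\dot z$ in (3) has zero diagonal and off-diagonal entry
$$\zeta=\frac{2\,[\,c(x_1+x_2)+x_3(c_1-c_2)\,]}{z_1+z_2}.\tag{6}$$
Thus $H'(X)D_-=(0,0,2c-\zeta)$.

*Step 2: part (a) on $\mathcal S^2$.* Take $(c,c_1,c_2)=(13,42,20)$ and $X_*=(1,-7,7)\in\Lambda$. Then $(z_1,z_2)=(10,14)$, $(u_1,u_2)=(9,21)$ and $\zeta=19/3\ne2c$.

Let $J_0(X)$ be the Jacobian of $H$ for $F=M$. For $X\in\Lambda$ near $X_*$, it maps $\Lambda$ into the diagonal matrices and $D_-$ to a nonzero off-diagonal matrix. By (5), $\det J_0(X)$ is a continuous nonvanishing multiple of
$$\kappa(X)=c_1x_3/u_1-c_2x_3/u_2-2c.$$
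We have $\kappa(X_*)=0$. The derivative of $\kappa$ at $X_*$ in the direction $(20,42,0)\in\Lambda$ is $7\cdot840\,(4/405-2/441)\ne0$. So $\det J_0$ changes sign on arbitrarily short segments through $X_*$. Moreover, $J_0(X_*)$ has rank two, because the forms $w_1',w_2'$ are independent and cannot both vanish on $\Lambda$.

Let $\Phi_y$ denote the partial derivative of $\Phi_{\rm FB}$ in $y$. It equals $L(z)^{-1}L(z-y)$, and it is invertible at $(X_*,M(X_*))$ since there $z-y=(9,21,7)\succ0$. Choose $B$ such that $\Phi_yB$, evaluated at this point, is not in the range of $J_0(X_*)$. Now let
$$F(X)=M(X)+\|X\|^2B.$$
The solution $0$ is strongly regular by Lemma 2.1.

For $t>0$ put $J_t(X)=H'(tX)$. Since $\Phi_{\rm FB}$ is positively homogeneous, $J_t(X)$ extends continuously to $J_0(X)$ at $t=0$, for $X$ near $X_*$. Euler's identity gives
$$J_t(X)(tX)-H(tX)=t^2\|X\|^2\,\Phi_yB,$$
with $\Phi_y$ evaluated at $(X,M(X)+t\|X\|^2B)$. So the Newton equation at $tX$ is solvable only if $\Phi_yB$ lies in the range of $J_t(X)$.

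For $(t,X)$ near $(0,X_*)$, the augmented matrix $[J_t(X)\ \ \Phi_yB]$ has rank three. By the sign change, for every small $t$ there is a point $X_t$ in this neighborhood of $X_*$ with $\det J_t(X_t)=0$. The Newton equation at $tX_t$ has no solution, and $tX_t\to0$.

*Step 3: part (b) on $\mathcal S^2$.* Take $(c,c_1,c_2)=(23,174,204)$ and $P=(-1,41,1)$. At $P$ we have
$$(z_1,z_2)=(2,58),\qquad(u_1,u_2)=(3,17),\qquad(w_1,w_2)=(4,-24),$$
so $P$ is not a solution. By (4), $\psi'(P)D_-=0$, and $\Lambda$ and $D_-$ are orthogonal with respect to $\psi''(P)$. For $D\in\Lambda$, (5) gives
$$\psi'(P)D=4(d_3-3d_1)-\tfrac{24}{29}(d_3-17d_2)=-\tfrac2{29}(174d_1-204d_2-46d_3)=0$$
and
$$\psi''(P)[D,D]\ge(d_3-3d_1)^2+2(d_1+d_3)^2-\tfrac{12}{29^3}(41d_3-d_2)^2.$$
The first two terms sum to at least $10d_1^2+2d_3^2$. On $\Lambda$ we have $|d_2|\le|d_1|+|d_3|$, so $(41d_3-d_2)^2\le1765(d_1^2+d_3^2)$. As $12\cdot1765<29^3$, the Hessian is positive definite on $\Lambda$.

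In the direction $D_-$, the quantities in (3) are
$$s=S:=\operatorname{diag}(2,-12/29),\qquad d^2+f^2=\operatorname{diag}(84290,61610),\qquad\dot z^2=(89/3)^2I,$$
where we used (6). Hence $\psi''(P)[D_-,D_-]>0$. So $\psi'(P)=0$ and $\psi''(P)\succ0$.

*Step 4: higher dimensions.* Put $\hat R=R/\sqrt{\det R}$. On $\mathcal S^p$ use the operator $\tilde M$ of congruence by $\hat R\oplus I$, and on $\mathcal L^n$ use $\tilde M=M\oplus I$. Both are regular by Lemma 3.1. Let $x'\in\mathcal S^2$ denote the leading $2\times2$ block of $x$, or its first three coordinates.

For (a), let $\bar x=0\oplus I$ in $\mathcal S^p$ and $\bar x=0$ in $\mathcal L^n$, and put
$$F(x)=\tilde M(x-\bar x)+\|x'\|^2(B\oplus0),$$
with the norm of $\mathcal S^2$. At $x=\bar x+(tX_t\oplus0)$, the $\mathcal S^2$-component of the Newton equation is the unsolvable equation of Step 2.

For (b) on $\mathcal S^p$, choose $q$ so that $F(P\oplus kI)=\Sigma P\Sigma\oplus0$, where $k>0$. On block diagonal matrices, $\psi$ is the sum of the function in Step 3 and a function with a nondegenerate zero at $kI$. Conjugation by $I_2\oplus(-I)$ preserves $\psi$. So the gradient vanishes on the off-diagonal block, and this block decouples in the Hessian. If $C$ is the off-diagonal block of $d$, then that of $f$ is $\tilde C=\hat RC$, and that of $\dot z$ is $C+O(\|C\|/k)$. By (3), as $k\to\infty$ the Hessian on this block tends to
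$$2\|\tilde C\|^2+\operatorname{tr}(S\tilde C\tilde C^T),$$
which is positive definite. A large $k$ therefore works.

For (b) on $\mathcal L^n$, choose $q$ so that $F(P,0)=(\Sigma P\Sigma,0)$, and use the symmetry that reverses the last $n-3$ coordinates. For $0\ne d=(0,d'')$ we have $f=d$ and $\dot z=\frac43d$. Then (3) equals $\frac49\|d\|^2+\frac29\|d''\|^2\operatorname{tr}S>0$. □

**Remark 3.3.** Clarke's Jacobian of the normal map can also be singular at a strongly regular solution. In Step 1 take $(c,c_1,c_2)=(1,7,7)$ and $F=M$. Let $W$ multiply $(x_1,x_2,x_3)$ entrywise by $(6/7,2/7,3/7)$. This $W$ is the convex combination, with weights $2/7$, $4/7$ and $1/7$, of the derivatives of $Z\mapsto Z_+$ at $I$, $\operatorname{diag}(1,-3)$ and $-I$. Hence $MW+I-W\in\partial\mathcal N(0)$. Since $M(6,-2,3)=(-1,5,-4)$, this operator annihilates $(7,-7,7)$. So the equivalence proved in [22] for local minimizers does not extend to general complementarity problems.

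## 4. An FB-Type Function That Inherits Strong Regularity

In this section $V$ is arbitrary. Let
$$\sigma(z,\varepsilon):=\sqrt{z^2+\varepsilon^2e}.$$
This function is $1$-Lipschitz in $z$, $\sqrt\nu$-Lipschitz in $\varepsilon$, and analytic for $\varepsilon\ne0$. It is strongly semismooth by [23, Theorems 2.2 and 3.2] for the SDC and the SOC, and by [24] in general. Define $\Theta(x,y)$ to be the solution $r$ of
$$r=\tfrac12\Big[x+y-\sigma\big(x-y,\ \sqrt{2/\nu}\,\|r\|\big)\Big].\tag{7}$$
The right side is a contraction in $r$ with constant $1/\sqrt2$, so $\Theta$ is well defined. Its evaluation takes one spectral decomposition of $x-y$ and the solution of a scalar equation for $\|r\|$. For $V=\mathbb R$, substitution shows that $\Theta(x,y)=x+y-\sqrt{x^2+y^2}$.

For a fixed second argument of $\sigma$, the right side of (7) is the Chen-Harker-Kanzow-Smale smoothing [2]. Linking a smoothing parameter to the residual is a familiar device [19]. Here the link is implicit, and this determines the level sets of $\Theta$. For $\mu>0$ let
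$$\Gamma_\mu:=\{(u,\mu u^{-1}):u\in\operatorname{int}K\}$$
be the central manifold. For $r\neq0$, equation (7) says that
$$(u,v):=(x-r,\ y-r)\in\Gamma_\mu,\qquad\mu=\|r\|^2/(2\nu).\tag{8}$$
For $(u,v)\in\Gamma_\mu$ put $W(u,v):=L(u+v)^{-1}L(u)$. This operator is self-adjoint with spectrum in $(0,1)$.

**Proposition 4.1.** *The function $\Theta$ vanishes exactly on $\Gamma$. It is globally Lipschitz, strongly semismooth everywhere, and analytic outside $\Gamma$. Moreover, $\|\Theta\|^2$ is continuously differentiable. At $(x,y)\notin\Gamma$, with $(u,v)$ as in (8) and $W=W(u,v)$,*
$$\Theta'(x,y)(a,b)=(I+C)^{-1}\big[(I-W)a+Wb\big],\tag{9}$$
*where $C$ is a linear operator with $\|C\|\le1/\sqrt2$.*

*Proof.* First, $r=0$ solves (7) if and only if $x+y=|x-y|$, that is, $(x,y)\in\Gamma$. The fixed point of a uniform contraction that is Lipschitz in a parameter is itself Lipschitz in that parameter.

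Second, $r$ minus the right side of (7) is strongly semismooth in $(r,x,y)$, being a composition of strongly semismooth maps [10]. The $r$-part of each of its generalized Jacobians has the form $I+C$ with $\|C\|\le1/\sqrt2$, and so is invertible. The implicit function theorem of [21, Theorem 2.1] states that under these conditions the implicit function is strongly semismooth.

Third, where $r\ne0$ the analytic implicit function theorem applies. Since $\partial_z\sigma=L(\sigma)^{-1}L(z)=2W-I$, differentiating (7) gives (9).

Finally, $\|\Theta\|^2$ has derivative zero on $\Gamma$. Elsewhere its gradient is $O(\|\Theta\|)$, so the gradient is continuous. □

The key point is that tangent vectors of the central manifolds are secants of $\Gamma$ itself. The proof uses the scaling of Nesterov and Todd [17].

**Lemma 4.2.** *Let $(u_k,v_k)\in\Gamma_{\mu_k}$ with $\mu_k>0$, and let $W_k=W(u_k,v_k)$. Suppose that $(a_k,b_k)\to(a,b)$ and $(I-W_k)a_k+W_kb_k\to0$. Then $(a,b)\in\mathcal P(V)$. If also $(u_k,v_k)\to(\bar x,\bar y)\in\Gamma$, then $(a,b)\in T(\bar x,\bar y)$.*

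*Proof.* Subtracting $(I-W_k)a_k+W_kb_k$ from both $a_k$ and $b_k$, we may assume that this vector is zero. This means that
$$v_k\circ a_k+u_k\circ b_k=0.\tag{10}$$
Let $\lambda_i$ be the eigenvalues of $u_k$, so that those of $v_k$ are $\mu_k/\lambda_i$. In the frame of $u_k$, equation (10) reads
$$(b_k)_{ij}=-\frac{\mu_k}{\lambda_i\lambda_j}\,(a_k)_{ij}.\tag{11}$$
Put $g=Q(\mu_k^{1/4}u_k^{-1/2})$ and $h=ga_k$. Then $(a_k,b_k)=(g^{-1}h,-gh)$. But
$$(h,-h)=(h_+,h_-)-(h_-,h_+)\in\Gamma-\Gamma,$$
and $(g^{-1},g)$ preserves $\Gamma$. Hence $(a_k,b_k)\in\Gamma-\Gamma$, which proves the first claim.

For the second claim, recall that the automorphism group of $V$ is compact and has finitely many orbits on ordered frames [8, Theorem IV.2.5, applied to each simple factor]. After passing to a subsequence and applying automorphisms that tend to the identity, we may assume that all $u_k$ and $v_k$ share one frame. This frame is then shared by $\bar x$ and $\bar y$. Relation (11) holds in particular for $i,j\in\beta$. So the first argument, applied inside $V_0$, gives $(a^0,b^0)\in\mathcal P(V_0)$. Also $\bar y\circ a+\bar x\circ b=0$ by (10). Lemma 2.2 finishes the proof. □

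From now on let $H(x):=\Theta(x,F(x))$. This map is continuously differentiable near every point that is not a solution, so Newton's method needs only ordinary Jacobians.

**Theorem 4.3.** *Let $\bar x$ be a solution, $\bar y=F(\bar x)$ and $M=F'(\bar x)$. The following are equivalent.*

(i) *The solution $\bar x$ is strongly regular.*

(ii) *There is $c>0$ such that $\|\Theta'(x,y)(d,Md)\|\ge c\|d\|$ for all $d\in V$ and all $(x,y)\notin\Gamma$ near $(\bar x,\bar y)$.*

*Suppose that they hold and that $F'$ is locally Lipschitz. Then, from every starting point near $\bar x$, the iteration $x_{k+1}=x_k-H'(x_k)^{-1}H(x_k)$ is well defined and either reaches $\bar x$ or converges to it Q-quadratically.*

*Proof.* First, suppose that (ii) fails. Then there are points $(x_k,y_k)\notin\Gamma$ tending to $(\bar x,\bar y)$ and unit vectors $d_k\to d$ with $\Theta'(x_k,y_k)(d_k,Md_k)\to0$. The points $(u_k,v_k)$ of (8) also tend to $(\bar x,\bar y)$. By (9) and Lemma 4.2, $(d,Md)\in T(\bar x,\bar y)$. So (i) fails, by Lemma 2.1.

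Second, assume (ii). For $z$ near $\bar z$ and small $\varepsilon>0$, put
$$u=\tfrac12(\sigma(z,\varepsilon)+z),\qquad v=\tfrac12(\sigma(z,\varepsilon)-z),\qquad f_\varepsilon(z)=Mu-v.$$
The pair $(u,v)$ arises in (8) from $(x,y)=(u+r,v+r)$ with $r=\varepsilon e/\sqrt2$. Hence $\|(I-W)d+WMd\|\ge c'\|d\|$ for $W=W(u,v)$, with $c'>0$ independent of $z$ and $\varepsilon$.

Given $h$, let $a=Wh$ and $b=(W-I)h$. Then $f_\varepsilon'(z)h=Ma-b$ and $(I-W)a+Wb=0$, so
$$c'\|a\|\le\|W(Ma-b)\|\le\|f_\varepsilon'(z)h\|.$$
Since $h=a-Ma+f_\varepsilon'(z)h$, there are constants $m,\ell,\rho>0$, independent of $\varepsilon$, such that
$$m\|h\|\le\|f_\varepsilon'(z)h\|\le\ell\|h\|\qquad\text{for }\|z-\bar z\|<\rho.$$
By a theorem of John [14], a map with these bounds satisfies $\|f_\varepsilon(z)-f_\varepsilon(z')\|\ge m\|z-z'\|$ on the concentric ball of radius $m\rho/\ell$. Letting $\varepsilon\downarrow0$, we obtain the same bound for $z\mapsto Mz_+-z_-$. This excludes $(d,Md)\in T(\bar x,\bar y)$ for $d\ne0$, and (i) follows.

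Finally, by (i), no $x\ne\bar x$ near $\bar x$ is a solution. By (ii) and the continuity of $F'$, the inverses $H'(x)^{-1}$ are uniformly bounded at these points. If $F'$ is locally Lipschitz, then $H$ is strongly semismooth, and so
$$x_{k+1}-\bar x=H'(x_k)^{-1}\big[H'(x_k)(x_k-\bar x)-H(x_k)+H(\bar x)\big]=O(\|x_k-\bar x\|^2).\qquad\square$$

The *damped Newton method* sets $d_k=-H'(x_k)^{-1}H(x_k)$ and $x_{k+1}=x_k+t_kd_k$. Here $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$\|H(x_k+td_k)\|\le(1-t/2)\|H(x_k)\|.\tag{12}$$

**Corollary 4.4.** *If $F'(x)$ is regular, then $x$ is a stationary point of $\|H\|^2$ only if it is a solution. Suppose that $F'$ is locally Lipschitz and takes its values in a compact set of regular operators, as it does when $F(x)=Mx+q$ with $M$ regular. Then, from every starting point, the damped Newton method either reaches a solution or converges to one Q-quadratically.*

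*Proof.* By (9) and the first claim of Lemma 4.2, $H'(x)$ is invertible at every non-solution where $F'(x)$ is regular. This proves the first statement. Under the compactness assumption, the same lemma gives a constant $\gamma$ with $\|H'(x)^{-1}\|\le\gamma$ at all non-solutions. So the method is well defined, and by (12),
$$\|x_{k+1}-x_k\|\le\gamma t_k\|H(x_k)\|\le2\gamma\big(\|H(x_k)\|-\|H(x_{k+1})\|\big).$$
An infinite sequence of iterates therefore converges to some $\bar x$.

If $H(\bar x)\ne0$, then $H$ is continuously differentiable near $\bar x$, and the $t_k$ are bounded away from zero. Then (12) forces $H(x_k)\to0$, a contradiction. So $\bar x$ is a solution, and it is strongly regular by Lemma 2.1.

The proof of Theorem 4.3 gives $x_k+d_k-\bar x=O(\|x_k-\bar x\|^2)$. It follows that $\|x_k-\bar x\|\le2\gamma\|H(x_k)\|$ for large $k$, and that $\|H(x_k+d_k)\|=O(\|H(x_k)\|^2)$. Hence $t_k=1$ eventually. □

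Corollary 4.4 covers the problems of Theorem 3.2(b). We close by showing that the central manifolds cannot be replaced by another spectral smoothing of $\Gamma$, such as those arising from [3].

**Proposition 4.5.** *Let $\phi:(0,\infty)\to(0,\infty)$ be a continuously differentiable bijection with $\phi'<0$. Every tangent space of $\{(X,\phi(X)):X\in\mathcal S^2,\ X\succ0\}$ meets the graph of every regular operator only at $0$ if and only if $\phi(t)=\mu/t$ for some $\mu>0$.*

*Proof.* Sufficiency follows from Lemmas 4.2 and 2.1. For necessity, take $X=\operatorname{diag}(s,t)$ with $s\ne t$. The tangent space is the graph of $-\mathcal B$, where $\mathcal B$ multiplies $(x_1,x_2,x_3)$ entrywise by $-\phi'(s)$, $-\phi'(t)$ and $-(\phi(s)-\phi(t))/(s-t)$. A diagonal congruence, which preserves the class of regular operators, changes these multipliers to $1,1,\beta$, where
$$\beta^2=\frac{(\phi(s)-\phi(t))^2}{(s-t)^2\phi'(s)\phi'(t)},\qquad\beta>0.$$
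Suppose that $\beta\ne1$. Choose $\theta\in(0,\pi/2)$ with $\cos2\theta=-2\sqrt\beta/(1+\beta)$, and let $R$ be the rotation by $\theta$. The operator $M(X)=\sqrt\beta\,RXR^T$ is regular by Lemma 3.1. On the traceless matrices, $M+\mathcal B$ has determinant $2\beta+\sqrt\beta(1+\beta)\cos2\theta=0$, contrary to the hypothesis.

Hence $\beta=1$ for all $s\ne t$. For fixed $t$, integrating in $s$ shows that
$$\frac1{\phi(s)-\phi(t)}-\frac1{\phi'(t)(s-t)}$$
is constant on $(t,\infty)$. So $\phi$ is linear fractional on every such interval, and hence on $(0,\infty)$. The only decreasing linear fractional bijections of $(0,\infty)$ are the maps $t\mapsto\mu/t$. □
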